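# Oracle inequalities for refitted K-fold cross-validation with Sobolev and other convex Laplacian penalties on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ordinary $K$-fold cross-validation, followed by a refit on all the data, for regression on a $d$-dimensional grid with Gaussian noise and a fixed number of interleaved folds. The penalty acts on a power of the grid Laplacian of order $m>d/2$. For any power $v\ge1$ of the corresponding $\ell_q$ Sobolev seminorm, $1<q\le2$, the squared error of the refit is within a constant factor of the best held-out error over all penalty levels. The remainder is of order $(\log n)/n$ plus a grid-roughness term. When $v=q$, the refit also competes with the best full-sample fit. For finite families of separable, coercive convex penalties, the held-out comparison holds up to a power of $\log n$.

# 1 K-Fold Cross-Validation

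We observe $y_i=g^*_i+\epsilon_i$ at the $n=N^d$ sites of the grid $D=\{1,\dots,N\}^d$, where $N\ge2$. The errors are independent $N(0,\sigma^2)$, and $g^*\in\mathbb R^D$ is arbitrary.

Let $(\Delta g)_i=\sum_{j\sim i}(g_i-g_j)$ be the graph Laplacian. Fix an even integer $m>d/2$ and put $L=\Delta^{m/2}$. For $1<q\le2$, the discrete Sobolev seminorm is

$$P(g)=\Big(\frac1n\sum_{i\in D}|N^m(Lg)_i|^q\Big)^{1/q}.$$

The folds $D_1,\dots,D_K$ have equal sizes and are *interleaved*: two sites of one fold are more than $m$ apart in graph distance, and every site is within distance $K$ of every fold. Residue classes modulo $m+1$ in each coordinate qualify when $m+1$ divides $N$. For $m=d=2$ and $5\mid N$, so do the five classes of $i_1+2i_2$ modulo 5.

Write $\|h\|_T^2=|T|^{-1}\sum_{i\in T}h_i^2$, $\|h\|_k=\|h\|_{D_k}$ and $D_{-k}=D\setminus D_k$. Define

$$\hat g_\lambda(\cdot|T)=\arg\min_{g\in\mathbb R^D}\ \tfrac12\|y-g\|_T^2+\lambda P^v(g),\qquad \mathrm{CV}(\lambda)=\sum_{k=1}^K\|y-\hat g_\lambda(\cdot|D_{-k})\|_k^2 .$$

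Let $\hat\lambda$ minimize CV over $\Lambda$, exactly or to within $\sigma^2/n$. The final estimator is $\hat g_{\hat\lambda}(\cdot|D)$.

**Theorem 1.** Let $\rho=\sum_i(Lg^*)_i^2$ and $\alpha\in(0,1)$. In the setting above there is a constant $C=C(d,m,q,K)$ such that the following hold with probability at least $1-\alpha$, simultaneously for all $v\ge1$ and all nonempty $\Lambda\subset(0,\infty)$.

(a) The refit competes with the held-out oracle:

$$\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|_D^2\le C\Big[\inf_{\lambda\in\Lambda}\sum_{k=1}^K\|\hat g_\lambda(\cdot|D_{-k})-g^*\|_k^2+\frac{\sigma^2\log(n/\alpha)+\rho}{n}\Big].$$

(b) If $v=q$, it also competes with the full-sample oracle:

$$\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|_D^2\le C\Big[\inf_{\lambda\in\Lambda}\|\hat g_\lambda(\cdot|D)-g^*\|_D^2+\frac{\sigma^2\log(n/\alpha)+\rho}{n}\Big].$$

If $mq\ge d$, then $\rho\le P^2(g^*)$. Theorem 2, in Section 3.2, treats other convex penalties at the cost of a power of $\log n$.

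### Earlier work

The source note, "K-Fold Cross-Validation", claims an inequality of type (a) for every smooth seminorm. It assumes a bounded class, an added ridge penalty and a polynomial range of $\lambda$. Its notation permits an additive constant, so the claim as written gives no rate. Without that constant the claim is false (Section 3.3).

Some restriction is therefore necessary. Ours are the grid, the Gaussian noise, the interleaved folds and the form of the penalty. Within this setting, Theorem 1 proves the intended inequality with no ridge, no envelope and no limit on $\lambda$. Part (b) adds a comparison with the best fit that uses all the data.

Feng and Simon (2020) treat a single split and the average of the fold fits, but not the refit. Lecué and Mitchell (2012) need a stability assumption for the refit. Chetverikov, Liao and Chernozhukov (2021) obtain the sparse rate for the refitted Lasso, up to a logarithm. Chaudhuri and Chatterjee (2022) analyze a modified selection rule for denoising and leave the ordinary rule open. The classical theory (Li, 1987) concerns linear smoothers, which here means $q=v=2$. I know of no earlier constant-factor oracle inequality for the ordinary refit of a nonlinear multivariate smoother.

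### Notation

$a\lesssim b$ means $a\le Cb$, with no additive constant, and $a\asymp b$ means that this holds in both directions. Constants depend only on $d,m,q,K$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the unnormalized Euclidean norm and inner product, $|\cdot|_r$ for the $\ell_r$ norm, and $1_k$ for the indicator of $D_k$. Products of vectors are entrywise.

# 2 Proof

Rescale so that $\sigma=1$, and multiply each criterion by $n$. The data term for a training set $T$ becomes $\frac12|y-g|_w^2$, where $w=(n/|T|)1_T$ and $|x|_w^2=\langle wx,x\rangle$. The nonzero weights lie in $[1,2]$.

### Step 1: Reduce to the optimism of the fold fits

Fix $\lambda$. Let $h$ be the error of the full-sample fit. Let $h_k$ and $w_k$ be the error and the weights of the $k$th fold fit, and put $h^{\rm out}=\sum_k1_kh_k$.

The vectors $\epsilon-h$ and $w_k(\epsilon-h_k)$ are subgradients of one convex penalty at the respective fits. Monotonicity of subgradients and $\sum_kw_k=K$ give

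$$\sum_k\langle w_kh_k-h,\;h_k-h\rangle\le X:=\sum_k\Big[\frac1K\langle w_k\epsilon,h_k\rangle-\langle\epsilon,1_kh_k\rangle\Big].$$

At site $i$, the fold that holds out $i$ contributes $h_i^2-h_ih_i^{\rm out}$ to the left side. With $e=h_{k,i}-h_i$, every other fold contributes

$$\frac{Ke^2+h_ie}{K-1}\ge-\frac{h_i^2}{4K(K-1)}.$$

Hence, for any convex penalty,

$$3|h|^2\le4|h^{\rm out}|^2+8X.\tag{1}$$

(Combining the optimality conditions of the folds is the starting point of the source note and of Chetverikov et al. The latter also control the remaining noise term through degrees of freedom. "Optimism" is used in the sense of Efron, 2004.)

### Step 2: Bound the optimism by the risk

In Steps 2 and 3, $\hat g$ is the fit on $T$ with penalty $\sum_j\phi((Lg)_j)$, where $\phi(t)=\mu|t|^q/q$ and $\mu>0$ is fixed. Put $h=\hat g-g^*$, $a=L\hat g$ and $u_j=\phi'(a_j)$. The optimality condition is

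$$Lu=w(\epsilon-h).\tag{2}$$

Bars denote expectations. All moments are finite because the fit is Lipschitz in $\epsilon$ (Lemma 1). Let

$$R_T=E|h|^2,\qquad O=E\langle w\epsilon,h\rangle,\qquad\Gamma=\sum_j\mathrm{Cov}(a_j,u_j).$$

By (2), $\Gamma=O-E|h-\bar h|_w^2\le O$.

The conjugate of $\phi$ is $\phi^*(s)=\mu^{1-p}|s|^p/p$, where $p=q/(q-1)\ge2$. Define the nonnegative quantities

$$\begin{aligned}
\gamma_j&=E\phi^*(u_j)-\phi^*(\bar u_j),\\
F(t)&=\textstyle\sum_j[\phi(t_j)-\bar u_jt_j+\phi^*(\bar u_j)],\\
\delta(z)&=\textstyle\sum_j[\phi^*(\bar u_j+z_j)+\phi^*(\bar u_j-z_j)-2\phi^*(\bar u_j)].
\end{aligned}$$

Fenchel's equality gives $\Gamma=EF(a)+\sum_j\gamma_j$. In particular, $F(\bar a)\le EF(a)\le\Gamma$. Fenchel's inequality, applied at $\bar u+z$ and at $\bar u-z$, gives

$$\langle z,t-t'\rangle\le F(t)+F(t')+\delta(z).$$

Let $T'$ be any of the $K+1$ training sets, with weights $w'$. Lemma 3 provides a decomposition $w'\epsilon=\xi+Lz$ with $E|\xi|^2\lesssim R_T+1$ and $E\delta(6z)\le\Gamma$. Thus, for every $x$,

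$$\langle w'\epsilon,x\rangle\le|\xi||x|+\tfrac16\big[F(\bar a+Lx)+F(\bar a)+\delta(6z)\big].\tag{3}$$

Take $T'=T$ and $x=h-\bar h$. In expectation, (3) gives $O\le C(R_T+1)+\Gamma/2$. Therefore

$$\Gamma\le O\lesssim R_T+1.\tag{4}$$

**Changing the training set.** Let $h',a',u'$ belong to the fit on $T'$ with the same $\mu$, and set $x=h'-\bar h$. By convexity,

$$\langle u',a'-\bar a\rangle\ge F(a')-F(\bar a)+\langle\bar u,Lx\rangle .$$

Using (2) for $T'$, together with $L\bar u=-w\bar h$, we get

$$|x|_{w'}^2+F(a')-F(\bar a)\le\langle w'\epsilon,x\rangle+\langle(w-w')\bar h,x\rangle.\tag{5}$$

With (3), this yields $|x|_{w'}^2\le(|\xi|+2|\bar h|)|x|+2\Gamma+\delta(6z)$. Lemma 1 gives $|x|\lesssim|x|_{w'}+|\bar h|+\sqrt\rho$. Solving the quadratic inequality and using (4), we obtain

$$R_{T'}\lesssim R_T+\rho+1.\tag{6}$$

**A tail bound.** Consider

$$G(\epsilon)=\sup_x\Big\{\langle w\epsilon,x\rangle-|x|^2-\tfrac12[F(\bar a+Lx)-F(\bar a)]\Big\}\ge0 .$$

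By (3) and (4), $EG\lesssim R_T+1$. The function $G$ is the conjugate of a strongly convex function, evaluated at $w\epsilon$, so its gradient is $C$-Lipschitz. Since $G\ge0$, it follows that $|\nabla G|^2\lesssim G$. Hence $\sqrt G$ is $C$-Lipschitz.

For $x=h-\bar h$, inequality (5) with $T'=T$ gives $F(a)-F(\bar a)\le\langle w\epsilon,x\rangle$. By the definition of $G$, then, $\langle w\epsilon,x\rangle\le2G+2|x|^2$. Apply Gaussian concentration to $\sqrt G$, $|x|$ and $\langle w\epsilon,\bar h\rangle$. For every $t>0$,

$$\Pr\big(\langle w\epsilon,h\rangle>C(R_T+1+t)\big)\le e^{-t}.\tag{7}$$

### Step 3: Bound the risk by the held-out risk

Let $T=D_{-k}$ and $V=E|1_kh|^2$. We prove that, uniformly in $\mu$,

$$R_T\lesssim V+\rho+1.\tag{8}$$

Put $o_i=|(1_kh)_i|+|(Lg^*)_i|$. By Lemma 0(c), the banded matrix $\mathrm{diag}(1_k)+L^2$ has its eigenvalues between two positive constants. A Neumann series shows that the entries of its inverse decay exponentially with distance (as in Demko, Moss and Smith, 1984). Applying that inverse to $1_kh+L(a-Lg^*)$ gives

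$$|h_i|\lesssim\sum_je^{-c\,\mathrm{dist}(i,j)}(o_j+|a_j|).$$

Fix a site $i_0$ and let $\chi_i=e^{-\theta\,\mathrm{dist}(i,i_0)}$ with $0<\theta\le c/2$. By Jensen's inequality, uniformly in $\theta$,

$$\sum_i\chi_i\phi(h_i)\lesssim\sum_i\chi_i[\phi(o_i)+\phi(a_i)].\tag{9}$$

Next take the inner product of (2) with $\chi h$, as in a Caccioppoli estimate. We use three facts:

- $|(L(\chi h))_j-\chi_j(Lh)_j|\lesssim\theta\chi_j\max_{\mathrm{dist}(i,j)\le m/2}|h_i|$;
- $u_j(Lh)_j\ge\phi(a_j)-\phi(o_j)$, by convexity;
- $|u_jt|\le\phi^*(u_j)+\phi(t)\le\phi(a_j)+\phi(t)$ for all $t$.

They give

$$\sum_i\chi_i[w_ih_i^2+\phi(a_i)]\le\sum_i\chi_i[2|\epsilon_ih_i|+\phi(o_i)]+C\theta\sum_i\chi_i[\phi(a_i)+\phi(h_i)].$$

Fix a small $\theta$ and use (9). With $\Phi(t)=t^2+\phi(t)$, we obtain

$$\sum_i\chi_i\Phi(h_i)\le C_1\sum_i\chi_i[|\epsilon_ih_i|+\Phi(o_i)].$$

Set $\tau_i=\min\{2C_1|\epsilon_i|,\,(2qC_1|\epsilon_i|/\mu)^{1/(q-1)}\}$. Treating $|h_i|\ge\tau_i$ and $|h_i|<\tau_i$ separately shows that $C_1|\epsilon_ih_i|\le\frac12\Phi(h_i)+\frac12\Phi(\tau_i)$. Hence

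$$\Phi(h_{i_0})\lesssim\sum_i\chi_i\Phi(o_i+\tau_i)\lesssim\max_i\chi_i^{1/2}\Phi(o_i+\tau_i).$$

We have $s^2\Phi(t)\le\Phi(st)$ for $0\le s\le1$, and $s\Phi(t)\le\Phi(st)$ for $s\ge1$. Therefore $|h_{i_0}|\lesssim\max_i\chi_i^{1/4}(o_i+\tau_i)$. Square, sum over $i_0$ and take expectations:

$$R_T\le C_2\big(V+\rho+n\min\{1,\mu^{-2/(q-1)}\}\big).\tag{10}$$

This proves (8) when $N$ is bounded, so we may assume that $N$ exceeds any given constant.

**Large $\mu$.** Let $t^2=(R_T+\rho)/n$. The average of $E|h_i|$ is at most $t$. By Jensen's inequality, the average of $E|u_i|$ is at most $C\mu t^{q-1}$.

For a bump $b$ of scale $\ell$ from Lemma 0(d), equation (2) gives $\langle wb,\epsilon\rangle=\langle Lb,u\rangle+\langle wb,h\rangle$. Take expected absolute values and average over all centers:

$$\ell^{d/2}\lesssim\ell^{d-m}\mu t^{q-1}+\ell^dt .$$

So either $\mu t^{q-1}\gtrsim\ell^{m-d/2}$ or $t\gtrsim\ell^{-d/2}$. Given $B$, we can therefore choose $\ell$, and then $\mu_0$, so that $\mu t^{q-1}\ge B$ whenever $\mu\ge\mu_0$. For a large constant $B$, the last term of (10) is then at most $(R_T+\rho)/2$. This proves (8) for $\mu\ge\mu_0$.

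**Small $\mu$.** Let $\mu<\mu_0$. By (10), it suffices to show that $Eh_i^2\gtrsim1$ for each $i\in D_k$.

Let $x=Mb$, where $b$ is the bump of scale $\ell$ centered at $i$. Suppose that adding $x$ to $y$ changes the fit by $e$, and changes $u$ to $u'$. By (2) and monotonicity,

$$|e-x|_w^2=\langle u'-u,Lx-Le\rangle\le\langle u'-u,Lx\rangle .$$

Moreover, $|u'_j-u_j|\le2\mu_0(1+|(Le)_j|)$ and $|Le|\lesssim|e-x|+|Lx|$. Lemma 1 now gives

$$|e-x|^2\lesssim|Lx|_1+|Lx|^2\lesssim M\ell^{d-m}+M^2\ell^{d-2m}.$$

Since $2m>d$, we can choose constants $\ell$ and then $M$ so that $|e-x|\le M/2$. Thus $e_i\ge M/2$ for every $y$.

The likelihood ratio of $\epsilon+x$ to $\epsilon$ has variance $\exp(|x|^2)-1$. Cauchy–Schwarz (the Chapman–Robbins argument) gives

$$Eh_i^2\ge\frac{(M/2)^2}{\exp(|x|^2)-1}\gtrsim1 .$$

This completes the proof of (8).

### Step 4: Make the bounds uniform

Write $\hat g^\mu$ for the fit of Step 2, and $\hat g^\infty$ for the best constant fit. Every fit with penalty $\lambda P^v$ lies on this path. If it is constant, it equals $\hat g^\infty$. Otherwise it satisfies (2), with $\mu$ proportional to $\lambda vP^{v-q}$ evaluated at the fit. When $v=q$, all training sets share the same $\mu$.

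Adding a constant to $g^*$ shifts all fits by that constant. We may therefore assume that $g^*$ has mean zero, so that $|g^*|\le n^C\sqrt\rho$. Put

$$W=n(1+\rho)/\alpha,\qquad\zeta=\log(n/\alpha)+\rho\ge\log W.$$

With probability at least $1-\alpha/2$, we have $|\epsilon|\lesssim W$ and $|y|\le W^C$.

Comparing the fit with $g=y$ gives $|L\hat g^\mu|_q\le|Ly|_q$. Adding the optimality inequalities at $\mu$ and $\mu'$, and using Lemma 1, then gives

$$|\hat g^\mu-\hat g^{\mu'}|^2\lesssim|\mu-\mu'|\,|Ly|_q^q .$$

Comparing with $g=0$ gives $\mu|L\hat g^\mu|_q^q\lesssim|y|^2$. Also, $\hat g^\mu$ has the same mean on $T$ as $y$. Hence $|\hat g^\mu-\hat g^\infty|\le W^C\mu^{-1/q}$. So a deterministic set of at most $W^C$ values of $\mu$ approximates all $K+1$ paths simultaneously to within $1/W$.

At these values, apply (7), and apply Gaussian concentration to the Lipschitz functions $|h|$, $|h_k|$ and $|1_kh_k|$. Note also that $\langle\epsilon,1_kh_k\rangle$ is $N(0,|1_kh_k|^2)$ given the training data. Take a union bound and use (6) and (8). With total probability at least $1-\alpha$, for every $k$ and every $\mu\in(0,\infty]$,

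$$\langle w_k\epsilon,h_k\rangle\lesssim|1_kh_k|^2+\zeta,\tag{11}$$

$$|\langle\epsilon,1_kh_k\rangle|\le\tfrac14|1_kh_k|^2+C\zeta,\tag{12}$$

$$|h_k|^2\lesssim|h|^2+\zeta.\tag{13}$$

Here $h$ and $h_k$ are the full-sample and fold errors at $\mu$. Passing from the finite set to all $\mu$ changes the norms and inner products by $O(1)$.

By (1), (11) and (12), we have $|h|^2\lesssim|h^{\rm out}|^2+\zeta$ for every $\lambda$ and $v$. Since $\mathrm{CV}(\lambda)=(K/n)|\epsilon-h^{\rm out}|^2$, inequality (12) also gives

$$|h^{\rm out}(\hat\lambda)|^2\le3|h^{\rm out}(\lambda)|^2+C\zeta\qquad\text{for all }\lambda\in\Lambda.\tag{14}$$

This proves (a). When $v=q$, combining it with (13) proves (b). ∎

## 2.1 Lemmas

*Boxes* are obtained from $D$ by repeatedly halving all sides as evenly as possible. In each generation, all sides equal $\ell$ or $\ell+1$ for some $\ell$. For a box $Q$ of that generation, put $s_Q=\ell^{m-d/2}$. A box is *small* if $\ell<\ell_0$, where $\ell_0$ is a large constant. Small boxes are never split.

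Let $\nabla^mu$ collect all forward differences of order $m$ that fit in the grid.

### 2.1.1 Lemma 0

(a) $|\nabla^mu|\lesssim|Lu|$.

(b) Let $Q$ be a box that is not small, and fix $r>\max\{1,d/m\}$. Suppose that every difference of $u$ of order $0,\dots,m-1$, computed within $Q$, has mean zero. Then

$$\max_Q|u|\lesssim\ell^m\big(\mathrm{avg}_Q|\nabla^mu|^r\big)^{1/r}.$$

The hypothesis can always be met by subtracting a polynomial of degree less than $m$.

(c) $|x|\lesssim|1_kx|+|Lx|$.

(d) For each site $j$ and each $2\le\ell\le N$, there is a *bump* $b$ with $0\le b\lesssim1$, $|Lb|_\infty\lesssim\ell^{-m}$ and $|wb|\gtrsim\ell^{d/2}$. It vanishes beyond sup-distance $\ell$ from $j$, and is at least 1 within sup-distance $\ell/2$.

(These are lattice forms of standard facts.)

**Proof**

(a) Even reflection to the torus of side $2N$ commutes with $\Delta$. Apply Plancherel's identity there.

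(b) The first-order Sobolev–Poincaré and Morrey inequalities pass to lattice boxes by multilinear interpolation. Apply them $m$ times, with exponents $r_k=mr/k$ for $k=m,\dots,0$, where $r_0=\infty$. This is allowed because $1/r_k-1/r_{k-1}=1/(mr)<1/d$. The mean conditions form a triangular system for the coefficients of the polynomial.

(c) Join each site to $D_k$ by a path of length at most $K$. This gives $|x|^2\lesssim|1_kx|^2+\langle x,\Delta x\rangle$. By the spectral theorem, $\langle x,\Delta x\rangle\le\eta|x|^2+C_\eta|Lx|^2$ for any $\eta>0$. Take $\eta$ small.

(d) Rescale a fixed smooth bump to width $\ell$, and sum its translates centered at $j$ and at the reflections of $j$. The bound on $|wb|$ holds because $T$ contains at least one of any two adjacent sites. ∎

### 2.1.2 Lemma 1

Consider a penalty $\sum_j\phi_j((Lg)_j)$, where each $\phi_j:\mathbb R\to\mathbb R$ is convex and tends to infinity at $\pm\infty$. If a held-out value is not unique, take the midpoint of its interval of minimizers.

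Let $e$ be the difference of two fits on the same training set, with any responses and with penalties that are positive multiples of each other. Then, for all $x$,

$$|e-x|\lesssim|e-x|_w+|Lx| .$$

In particular, the fit is $C$-Lipschitz in $y$. For the penalties of Theorem 1, $e$ may also be a fit itself, so $|h|\lesssim|h|_w+\sqrt\rho$.

**Proof**

The inequality is trivial for $T=D$. Let $T=D_{-k}$ and $i\in D_k$. A row $j$ with $L_{ji}\ne0$ involves no other site of $D_k$. So $(Lg)_j=L_{ji}(g_i-f_j(g))$, where $f_j$ is linear in nearby training values. Its coefficients are bounded because $L$ has bounded integer entries.

The fitted value at $i$ minimizes $\sum_j\phi_j(L_{ji}(t-f_j))$ over $t$. By convexity, both endpoints of the set of minimizers are nondecreasing in each $f_j$. They shift by $c$ when every $f_j$ does. Hence

$$\min_jf_j(e)\le e_i\le\max_jf_j(e).$$

Now use $f_j(e)-x_i=f_j(e-x)-(Lx)_j/L_{ji}$, square, and sum over $i$.

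The training values are a proximal map of $y$, so they are 1-Lipschitz. Taking $x=0$ extends the Lipschitz property to all sites. The last claim holds because zero is the fit to $y=0$. ∎

### 2.1.3 Lemma 2

Let $\mathcal Q$ be a deterministic partition of $D$ into boxes, and let $w'$ be the weights of any training set. Then $w'\epsilon=\xi+Lz$, where:

- $\xi$ is the orthogonal projection of $w'\epsilon$ on a fixed subspace of dimension $\lesssim|\mathcal Q|$;
- $z$ is linear in $\epsilon$, vanishes on small boxes, and has $\mathrm{sd}(z_j)\lesssim s_Q$ for $j\in Q\in\mathcal Q$.

(Projection arguments of this kind appear in Dalalyan, Hebiri and Lederer, 2017, and Ortelli and van de Geer, 2021.)

**Proof**

Let $\mathcal U$ consist of the vectors that vanish on the small boxes of $\mathcal Q$ and satisfy the mean conditions of Lemma 0(b) on the others. Its codimension is $\lesssim|\mathcal Q|$. It contains no nonzero constant, so $L$ is injective on it.

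Let $\xi$ be the projection of $w'\epsilon$ on $(L\mathcal U)^\perp$, and let $z\in\mathcal U$ solve $Lz=w'\epsilon-\xi$. Lemma 0(a) and (b), with $r=2$, give $|z_j|\lesssim s_Q|Lz|\lesssim s_Q|\epsilon|$ for every $\epsilon$. So the linear functional $\epsilon\mapsto z_j$ has norm $\lesssim s_Q$. ∎

### 2.1.4 Lemma 3

In the setting of Step 2, the partition in Lemma 2 can be chosen so that

$$E|\xi|^2\lesssim R_T+1,\qquad E\delta(6z)\le\sum_j\gamma_j\le\Gamma .$$

(The box count follows the method of Birman and Solomjak, 1967, with the truncation used in Cwikel–Lieb–Rozenblum estimates.)

**Proof**

Put $\eta_i^2=Eh_i^2+|(\nabla^m\bar u)_i|^2$. Since $L\bar u=-w\bar h$, Lemma 0(a) gives $\sum_i\eta_i^2\lesssim R_T$. Fix $r$ with $\max\{1,d/m\}<r<2$, and a small constant $c_0$. Call $Q$ *active* if

$$(\mathrm{avg}_Q\,\eta^r)^{1/r}>c_0|Q|^{-1/2}.$$

In an active box, the sites with $\eta_i\le\frac12c_0|Q|^{-1/2}$ carry at most half of $\sum_Q\eta_i^r$. Therefore

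$$1\lesssim\sum_{i\in Q}\eta_i^r\,|Q|^{r/2-1}\,1\{4\eta_i^2|Q|>c_0^2\}.$$

Sum over the active boxes. For fixed $i$, the volumes of the boxes containing $i$ grow geometrically, and $r<2$. Site $i$ thus contributes $\lesssim\eta_i^r\eta_i^{2-r}$, so there are $\lesssim R_T$ active boxes.

Starting from $D$, split each active box that is not small. This produces $\lesssim R_T+1$ boxes, each small or inactive.

Let $Q$ be one of these boxes that is not small. By Lemma 0(b), $|\bar u-\pi|\lesssim s_Q$ on $Q$ for a polynomial $\pi$ of degree less than $m$. Let $M_Q=\max_Q|\pi|$. By equivalence of norms on polynomials, $\pi$ is $(CM_Q/\ell)$-Lipschitz on $Q$. So $|\pi|\ge M_Q/2$ on a subcube $Q'\subset Q$ of side $\asymp\ell$. Consequently,

$$\max_Q|\bar u|\lesssim M_Q+s_Q\lesssim\min_{Q'}|\bar u|+s_Q .\tag{15}$$

Because $\ell_0$ is large, there is a bump $b$ of scale $\asymp\ell$ with $b$ and $Lb$ supported in $Q'$. By (2),

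$$\langle Lb,u-\bar u\rangle=\langle wb,\epsilon\rangle-\langle wb,h-\bar h\rangle .$$

The first term on the right has expected absolute value $\gtrsim\ell^{d/2}$. That of the second is $\lesssim\sum_Q\eta_i\lesssim c_0\ell^{d/2}$. Put $\omega_j=E|u_j-\bar u_j|$. For small $c_0$, we conclude that $\mathrm{avg}_{Q'}\,\omega\gtrsim s_Q$.

Easy Lemma 1 gives $\gamma_j\gtrsim\mu^{1-p}(|\bar u_j|^{p-2}\omega_j^2+\omega_j^p)$. By Jensen's inequality on $Q'$ and (15),

$$\sum_{j\in Q}\gamma_j\gtrsim\mu^{1-p}|Q|(M_Q+s_Q)^{p-2}s_Q^2 .\tag{16}$$

Halve every box $J$ more times, stopping at small boxes, and apply Lemma 2. Then $z=0$ on small boxes, and $\mathrm{sd}(z_j)\lesssim2^{-J(m-d/2)}s_Q$ on $Q$. By Easy Lemma 1, (15) and the Gaussian moments of $z_j$, the contribution of $Q$ to $E\delta(6z)$ is at most $C2^{-J(2m-d)}$ times the right side of (16). A large constant $J$ gives both claims. ∎

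## 2.2 Easy algebra notes

### 2.2.1 Easy Lemma 1

For $p\ge2$,

$$|s+t|^p-|s|^p-p|s|^{p-2}st\asymp|s|^{p-2}t^2+|t|^p .$$

**Proof**

The case $s=0$ is immediate. Otherwise take $s=1$, by homogeneity. The ratio of the two sides is positive and continuous for $t\neq0$, and has finite positive limits at $0$ and $\pm\infty$. ∎

### 2.2.2 Easy Lemma 2

If a square-integrable pair $(A,U)$ lies almost surely on a nondecreasing graph, then

$$E|A-EA|\;E|U-EU|\le4\,\mathrm{Cov}(A,U).$$

**Proof**

The joint distribution function is $\min\{F_A,F_U\}$. Hoeffding's covariance formula gives

$$\mathrm{Cov}(A,U)=\iint(\min\{F_A,F_U\}-F_AF_U)\ge\int F_A(1-F_A)\int F_U(1-F_U).$$

For an independent copy $A'$, we have $2\int F_A(1-F_A)=E|A-A'|\ge E|A-EA|$. The same holds for $U$. ∎

# 3 Corollaries and extensions

## 3.1 Convergence rate of the refit

In Theorem 1, suppose that $mq\ge d$, $\Lambda=(0,\infty)$ and $P(g^*)\le B$, with $B>0$ and $\sigma$ fixed. Then, for every $v\ge1$,

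$$\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|_D^2=O_P\big(n^{-2m/(2m+d)}\big).$$

This is the optimal rate for smoothness $m$ in dimension $d$ (Stone, 1982).

**Proof**

Apply Lemma 2 to each fold, using all boxes of side $\ell\asymp N^{2m/(2m+d)}$. Let $S=BN^{d/q-m}\ge|Lg^*|_q$ and $Z=1+\max_k|z_k|_p$. Both $|\xi_k|^2$ and $ZS$ are $O_P(n\ell^{-d})$.

The infimum in Theorem 1 is taken pathwise, so we may choose $\lambda$ such that the rescaled penalty $\psi(|Lg|_q)$ has $\psi'(S)=Z$. Let $A_k$ be the value of $|Lg|_q$ at the $k$th fold fit. Comparison with $g^*$ gives

$$\tfrac12|h_k|_{w_k}^2\le|\xi_k||h_k|+Z(A_k+S)+\psi(S)-\psi(A_k)\le|\xi_k||h_k|+2ZS .$$

By Lemma 1, $|h_k|^2\lesssim|\xi_k|^2+ZS+\rho$. Now apply Theorem 1(a). ∎

## 3.2 Non-smooth penalties and several penalty parameters

Keep the grid, noise, folds and operator $L$ of Section 1. Replace $\lambda P^v(g)$ by

$$\sum_j\phi_{\lambda,j}((Lg)_j),$$

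where $\lambda$ ranges over a finite deterministic set $\Lambda$. Each $\phi_{\lambda,j}:\mathbb R\to\mathbb R$ is convex and tends to infinity at $\pm\infty$. Ties are resolved as in Lemma 1.

This covers odd-order graph trend filtering (Wang et al., 2016) with $m>d/2$, Huber penalties, all finite exponents $q\geq1$, and spatially varying weights. The index $\lambda$ may be a vector.

**Theorem 2.** Let $\kappa=(2m+d)/(2m-d)$. In this setting there is a constant $C=C(d,m,K)$ such that, with probability at least $1-\alpha$,

$$\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|_D^2\le C(\log n)^\kappa\Big[\min_{\lambda\in\Lambda}\sum_{k=1}^K\|\hat g_\lambda(\cdot|D_{-k})-g^*\|_k^2+\frac{\sigma^2\log(2|\Lambda|/\alpha)}n\Big].$$

**Proof**

Fix $\lambda$ and $T=D_{-k}$, and keep the notation of Section 2. We first show that

$$O\lesssim(\log n)^\kappa(V+1).\tag{17}$$

Equation (2) holds with $u_j\in\partial\phi_j(a_j)$. It determines $u$ up to a constant, and we take the admissible $u$ whose mean is closest to zero. Since $\sum_ja_j=0$, some $a_j\le0$ and some $a_j\ge0$. So $\min_ju_j$ has a deterministic upper bound and $\max_ju_j$ has a deterministic lower bound. Hence $u$ has all moments, and $\Gamma\le O$ as before.

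Suppose that $Y$ is an $n^C$-Lipschitz function of $\epsilon$ and $Z$ is standard normal. Truncating $Z$ at a large multiple of $\sqrt{\log n}$ gives, for any fixed $C'$,

$$E|Z(Y-EY)|\lesssim\sqrt{\log n}\;E|Y-EY|+n^{-C'}.\tag{18}$$

Let $H=E[h\epsilon^\top]$. By Stein's identity, $H$ is the mean Jacobian of the fit, so its operator norm is bounded. On $T$ the fit is a proximal map, whose Jacobian is almost everywhere symmetric with eigenvalues in $[0,1]$. Thus $\mathrm{diag}(w)H$ is symmetric, and the Jacobian $\mathsf J$ of the fit satisfies $|x-\mathsf Jx|_w^2\le\langle wx,x-\mathsf Jx\rangle$. Differentiating Lemma 1 and averaging gives

$$|x-Hx|^2\lesssim|x|\,|x-Hx|_w+|Lx|^2.\tag{19}$$

**Counting boxes.** Fix a small constant $c$, and enlarge $\ell_0$ so that $s_Q\ge1/c$ on every box that is not small. Call such a box *weak* if it contains a site with

$$\omega_j=E|u_j-\bar u_j|\le cs_Q/\sqrt{\log n}.$$

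We claim that each generation has $\lesssim V+1$ weak boxes. Write $s=s_Q$ for that generation. Choose one such site in each weak box. A constant fraction of them form a set $A$ whose bumps $b_j$ of scale $\ell$ have disjoint supports, as do the vectors $Lb_j$. We may assume $|A|\ge2$.

Fix $j_0\in A$. For $j\in A$, let $\psi_j$ be the mean-zero solution of $L\psi_j=1_{\{j\}}-1_{\{j_0\}}$. Then $u_j-u_{j_0}=\langle\psi_j,w(\epsilon-h)\rangle$, and its covariance with $\epsilon$ is $w(I-H)\psi_j$. By (18),

$$|(I-H)\psi_j|_w\lesssim cs .$$

Consider the space of vectors $x=\sum_{j\in A}\beta_j\psi_j$ with $\sum_j\beta_j=0$. It has dimension $|A|-1$. On it, $|\beta_j|\le|\langle b_j,Lx\rangle|=|\langle Lb_j,x\rangle|$, and so

$$|Lx|=|\beta|\lesssim|x|/s\le c|x| .$$

For an orthonormal basis $(x_l)$ of this space, it follows that

$$\sum_l|(I-H)x_l|_w^2\lesssim s^{-2}\sum_{j\in A}|(I-H)\psi_j|_w^2\lesssim c^2|A| .$$

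By (19), $\sum_l|(I-H)x_l|^2\lesssim c|A|$. For small $c$, Lemma 0(c) gives $|1_kx_l|\gtrsim1$. Bessel's inequality then yields

$$V\ge\sum_l|1_kHx_l|^2\gtrsim|A|,$$

which proves the claim.

**Bounding the optimism.** Starting from $D$, split every weak box. This gives $\lesssim(V+1)\log n$ boxes. Halve them $J$ more times, stopping at small boxes, where $2^{J(m-d/2)}$ is a large multiple of $\log n$. The resulting partition has $\lesssim(\log n)^\kappa(V+1)$ boxes.

Lemma 2 gives $\mathrm{sd}(z_j)\le\min\{c'\omega_j/\sqrt{\log n},\,n^C\}$, with $c'$ as small as we wish. By (18) and Easy Lemma 2,

$$E\langle Lz,h\rangle=\sum_jE[z_j(a_j-\bar a_j)]\le\frac18\sum_j\omega_jE|a_j-\bar a_j|+C\le\frac\Gamma2+C .$$

If $\Pi$ is the projection in Lemma 2, then $E\langle\xi,h\rangle=\mathrm{tr}(\mathrm{diag}(w)\Pi H)\lesssim\mathrm{rank}\,\Pi$. Adding the two bounds and using $\Gamma\le O$ proves (17).

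**Conclusion.** Return to the notation of Step 1 and take expectations in (1). The held-out noise terms have mean zero, so

$$E|h|^2\lesssim(\log n)^\kappa\big(E|h^{\rm out}|^2+1\big).$$

Both norms are $C$-Lipschitz in $\epsilon$. Put $\zeta=\log(2|\Lambda|/\alpha)$. By Gaussian concentration and a union bound over $\Lambda$, with probability at least $1-\alpha$ we have (12) and $|h|^2\lesssim(\log n)^\kappa(|h^{\rm out}|^2+\zeta)$ for every $\lambda$. Inequality (14) completes the proof. ∎

## 3.3 Failure for an arbitrary smooth seminorm

In the source note's setting, take the uniform measure on the grid, $g^*=0$ and $\mathcal G=\{g:\|g\|_D\le2\sigma\}$. Let $P=\|\cdot\|_D$, $v=2$, the ridge weight be 1, and $\Lambda=[1/n,1]$.

Every fold fit vanishes on its held-out fold. Without an additive constant, the claimed bound is therefore $O(\sqrt{\log n/n})$. But with probability tending to one, the refit equals $y/(1+3\lambda)$ for every $\lambda\in\Lambda$. Its error is at least $\|\epsilon\|_D/4$, which tends to $\sigma/4$.

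The gap lies in Lemmas 3 and 6 of that note, which apply sub-Gaussian tail bounds to functions that depend on the same noise. Steps 2 and 3 above replace that argument for Sobolev penalties.
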